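# Rounds versus Clients in Sample-and-Threshold Privacy: Near-tight bounds for quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

In sample-and-threshold federated analytics, randomly sampled clients each submit a message, and the server learns only the messages that occur at least $\tau\ge2$ times, with their counts. We determine how many submissions are needed to find quantiles of $L$-bit values to rank error $\alpha$ with constant probability, up to a factor $\tau$ and a factor polylogarithmic in the bound itself. The answer is $L/\alpha^2$ in one round, $rL^{1/r}/\alpha+1/\alpha^2$ in $2\le r\le\ln L$ rounds, and $(\log L)/\alpha+1/\alpha^2$ in any larger number of rounds. We assume that the population size is at least the number of submissions and at least $100/\alpha^2$. The lower bounds allow arbitrary encodings of unlimited length. The protocols add no noise, and are differentially private when the population and threshold are large enough.

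## 1 INTRODUCTION

Quantiles are a standard summary of a distribution, and a natural test of any primitive for private data collection. Bharadwaj and Cormode (2021), extending Zhu et al. (2020), showed that a very simple primitive is differentially private: sample the clients, count their messages, and suppress the small counts. They derived two quantile protocols from it. On $L$-bit values, their binary search takes $L$ rounds and samples about $L/\alpha^2$ clients. Their hierarchical method can run in one round. However, each of its $L$ levels can lose mass to the threshold, so its guarantee needs at least $\tau L^2/\alpha$ sampled clients.

This paper asks how well *any* protocol built from this primitive can do. The usual lower bound methods do not apply directly. Messages need not be locally private, and their length is unlimited. A single histogram can reveal an entire $L$-bit value if enough clients share it.

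**Our contributions.** Write
$$\Lambda_r=\Lambda_r(L)=\min_{s\in\{1,\dots,r\}} sL^{1/s}.$$
This equals $rL^{1/r}$ for $r\le\ln L$, and is $\Theta(\log L)$ for larger $r$, including $r=\infty$. The cost of a protocol is the sum of the expected sizes of its samples. For $\tau\ge 2$, constant success probability, and a population size at least the cost and at least $100/\alpha^2$, we prove the following.

- In $r\ge2$ rounds, an approximate median has cost $\tilde\Omega(\Lambda_r/\alpha+1/\alpha^2)$. In one round, it has cost $\tilde\Omega(L/\alpha^2)$ (Theorems 1 and 2).
- All quantiles can be found simultaneously within $\tau$ times these costs, up to logarithmic factors (Theorem 4).
- Finding the prefixes held by an $\alpha$ fraction of clients, with a constant-factor tolerance, costs between $\tilde\Omega(\Lambda_r/\alpha)$ and $\tilde O(\tau\Lambda_r/\alpha)$ for every $r\ge1$ (Theorems 1 and 3).

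A tilde hides factors polylogarithmic in the displayed bound, so the statements remain meaningful when that bound is $\log L$.

For constant $\alpha$ and $\tau$, interaction therefore improves the dependence on $L$ exponentially, to about $\log L$, and no further. A trusted curator achieves a dependence of about $\log^*L$ (Cohen et al., 2023). Thresholded histograms are thus strictly weaker than a curator for this task.

The lower bound has two parts. First, we find populations on which a short hash of each message is enough for an observer with one extra sample to reconstruct every histogram. Second, we show that this observer can predict the hashes fairly well without knowing the length of the prefix that the relevant clients share. The observer therefore cannot learn that length quickly, although an approximate median would reveal it.

## 2 PRELIMINARIES

There are $n$ clients, each holding a value in $\{0,1\}^L$, which we also read as an integer. A *node* is a string of at most $L$ bits. Its *mass* $P(w)$ is the fraction of values that extend it. We write $F(w)$ for the fraction of values smaller than every $L$-bit extension of $w$. A *trie* is a prefix-closed set of nodes containing the root. Throughout, $0<\alpha\le1/8$ and $L\ge2$. We consider three outputs.

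- An *$\alpha$-median* is a value $y$ such that at least a $\frac12-\alpha$ fraction of the values are $\le y$, and at least a $\frac12-\alpha$ fraction are $\ge y$.
- An *$\alpha$-CDF* is a function $\hat F$ with $|\hat F(x)-F(x)|\le\alpha$ for all $x\in\{0,1\}^L$.
- An *$\alpha$-trie* is a trie containing every node of mass at least $\alpha$ and no node of mass below $\alpha/8$.

An $\alpha$-CDF gives every $q$-quantile to rank error $\alpha$: set $\hat F(0)=0$ and return the largest $y$ with $\hat F(y)\le q$.

**Computational model.** A *request* $(M,g)$ consists of a size $M\in[1,n]$ and an encoder $g$ from values to a countable set of messages. Each client is sampled independently with probability $M/n$, and a sampled client with value $x$ submits $g(x)$. The server receives the messages submitted at least $\tau$ times, with their counts. We always assume $\tau\ge2$.

In a *round*, the server makes one or more requests in parallel, with independent samples. The requests may depend on earlier replies and on the server's coins. A protocol has *cost* $m$ if the sizes of its requests always sum to at most $m$. Thus a client is charged each time it is sampled, even if it submits a null message.

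Our lower bounds also allow encoders to use arbitrarily correlated coins, the client's identity, and the client's memory of earlier rounds. They make no privacy assumption.

**Privacy.** We consider addition or removal of one client, with sampling rates held fixed. Bharadwaj and Cormode (2021, Lemma 2) show that, for $\epsilon_0\le1$, a request with sampling rate $p=(1-e^{-\epsilon_0})/6$ is $(\epsilon_0,e^{-0.9\tau})$-differentially private. Here $\epsilon_0\le9p$ when $p\le1/12$.

In our protocols, the request sizes do not depend on the data. By basic adaptive composition, for $\epsilon\le1$ they are $(\epsilon,\delta)$-differentially private whenever
$$n\ge12m/\epsilon\qquad\text{and}\qquad\tau\ge1.2\ln(m/\delta).$$

We write $H$ for entropy in nats, $\ln^+x=\max(0,\ln x)$, and $z_{\le i}$ for the first $i$ bits of $z$.

## 3 LOWER BOUNDS FOR THRESHOLDED HISTOGRAMS

In this section, we fix a protocol of integer cost $m$ and assume $n\ge\max(m,100/\alpha^2)$.

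### 3.1 Replacing Messages by Hashes

**The hard populations.** Let $L\ge7$ and $\ell=L-2$. For a string $w$, let $U_w$ be the uniform distribution on its extensions in $\{0,1\}^\ell$. Draw $z\in\{0,1\}^\ell$ and $j\in\{0,\dots,\ell-1\}$ uniformly and independently, and put $u=z_{\le j}$.

Each client independently holds $0^L$ with probability $\frac12-2\alpha$, and $1^L$ with the same probability. These clients are *passive*. Every other client $c$ is *active* and holds $01X_c$, where $X_c\sim U_u$. Given $u$, the strings $X_c$ and $z$ are independent.

By Chebyshev's inequality, with probability at least $0.995$ each passive value has mass below $\frac12-\alpha$. In that case an $\alpha$-median lies between two active values, so it extends $01u$. So does the longest node beginning with $01$ in an $\alpha$-trie. Hence a protocol that solves either task with probability $2/3$ yields a string $y\in\{0,1\}^\ell$ extending $u$ with probability at least $0.65$. We call this a *hit*.

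**Plans.** The *plan* of a round records its requests, the sampled clients, their types (active, $0^L$ or $1^L$), and their coins. Tag each message with its request. Given the plans so far, the passive messages are known, and each active message is $g(X_c)$ for a known deterministic function $g$. Set
$$N=100m,\quad k=\lfloor400\alpha m\rfloor,\quad D=\lceil\log_2N\rceil,\quad K=N^{21},\quad J=K^D.$$

Stop the protocol before any round whose plan would bring the total above $N$ messages, above $k$ active messages, or above $D$ messages from one client. The first two events each have probability at most $0.01$, by Markov's inequality. For the third, the number $n_c$ of messages from client $c$ satisfies $\mathbb E\,2^{n_c}\le e^{m/n}$, so its probability is at most
$$n(e^{m/n}-1)/(2^{D+1}-1)\le0.01.$$
The stopped protocol hits with probability at least $0.62$. If we supply it with replies that it could never receive, it also stops.

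**Symbols.** After each plan, draw a fresh uniformly random hash function from messages to $[K]$. The hashes of the active messages are the *symbols* of the round. Let $A_c$ be the set of inputs consistent with the symbols of client $c$ in earlier rounds, and put $Y_c(w)=U_w(A_c)$.

Define $\mathrm{Heavy}(w)$ as the set of messages $v$ for which some active message $g(X_c)$ of the current round satisfies
$$Y_c(w)\ge J^{-2}\qquad\text{and}\qquad U_w(A_c\cap g^{-1}(v))\ge N^{-4}Y_c(w).$$
We want a short list that contains $\mathrm{Heavy}(u)$ but does not depend on $j$. We build it by starting at the leaf $z$ and moving towards the root. Define
$$\mathrm{List}(z)=\bigcup_{i\ge i_0}\mathrm{Heavy}(z_{\le i}),$$
where $i_0\ge0$ is the least index for which this union has at most $2N^9$ elements.

**Lemma 1.** *Fix the plan and the sets $A_c$. For every $u$, if $z\sim U_u$, then $\mathrm{Heavy}(u)\subseteq\mathrm{List}(z)$ with probability at least $1-N^{-2}$.*

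*Proof.* Fix an active message $g(X_c)$ and an integer $0\le q\le2\log_2J$. Consider the prefixes of $z$ of length at least $|u|$ at which $Y_c\in(2^{-q-1},2^{-q}]$. If there are any, let $w$ be the first. Its length is a stopping time.

For each $v$, the sequence $U_{z_{\le i}}(A_c\cap g^{-1}(v))$ is a nonnegative martingale. At $w$, these martingales sum over $v$ to at most $2^{-q}$. For this message to make $v$ heavy at one of the prefixes considered, its martingale must reach $N^{-4}2^{-q-1}$. By Doob's maximal inequality, the expected number of such $v$ is at most $2N^4$.

There are at most $N$ messages and at most $N^2$ choices of $q$. So $\bigcup_{i\ge|u|}\mathrm{Heavy}(z_{\le i})$ has expected size at most $2N^7$. Markov's inequality completes the proof. ∎

To *decode* a round from a set of candidates, first add the passive messages to the set. Replace each symbol by the unique candidate with that hash, and discard the symbol if there is no unique candidate. Then include the passive submissions and apply the threshold.

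We couple three runs of the protocol, using the same inputs and coins:

- The *true* run receives the real histograms.
- The *informed* run receives histograms decoded from $\mathrm{Heavy}(u)$.
- The *blind* run receives histograms decoded from $\mathrm{List}(z)$.

The last two runs access the $X_c$ only through symbols. Consequently, given $z$, $j$ and the history of either run, the $X_c$ are independent, with laws $U_u(\cdot\mid A_c)$. In the informed run, $z$ also remains distributed as $U_u$ given $u$ and the entire history.

**Lemma 2.** *With probability at least $0.99$, the three runs coincide and $Y_c(u)\ge J^{-2}$ for every active client in every round.*

*Proof.* We bound the bad events in the informed run. Reveal its symbols one at a time. The chance that a symbol takes a value of conditional probability below $K^{-2}$ is at most $1/K$. Each $Y_c(u)$ is a product of at most $D$ such conditional probabilities. Hence all are at least $J^{-2}$, except with probability $N/K$.

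Consider a round that starts with this property. Each of the following events has probability at most $N^{-2}$.

1. Two active messages are equal and lie outside $\mathrm{Heavy}(u)$. Messages in one request come from different clients and are independent, so each pair contributes at most $N^{-4}$.
2. $\mathrm{Heavy}(u)\not\subseteq\mathrm{List}(z)$. This is Lemma 1.
3. The hash is not injective on the union of $\mathrm{List}(z)$ and the submitted messages. This set has at most $3N^9$ elements.

If none occurs, each decoder recovers exactly the submissions that are among its candidates. Every other message was submitted only once, and the true histogram suppresses it because $\tau\ge2$. There are at most $m$ rounds, so the total failure probability is at most $N/K+3m/N^2\le0.01$. ∎

### 3.2 Main Lower Bound

Fix a round's plan, hash and sets $A_c$. Let $p_{c,w}$ be the law of client $c$'s symbols in this round when $X_c\sim U_w(\cdot\mid A_c)$, taken to be uniform if $Y_c(w)=0$. Let $p_w=\prod_cp_{c,w}$.

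The next lemma says that the symbols can be predicted from $z$ almost as well as from $u$, with a loss that does not depend on $L$. Its proof, like those of some later lemmas, is in the Appendix.

**Lemma 3.** *Suppose $k'$ active clients submit messages in the round, where $1\le k'\le N$. Put $B=432\ln^3J$. There are distributions $Q_{z,\xi}$ on the round's symbols, indexed by $z\in\{0,1\}^\ell$ and $\xi\in[0,1)$ and having full support, with the following property. For every $u$ with all $Y_c(u)\ge J^{-2}$,*
$$\mathbb E\,\ln^+\frac{p_u(\sigma)}{Bk'\,Q_{z,\xi}(\sigma)}\le6,$$
*where $z\sim U_u$, $\sigma\sim p_u$ and the uniform variable $\xi$ are independent.*

**Theorem 1.** *Let $\tau\ge2$, $L\ge7$, $1\le r\le\infty$ and $n\ge\max(m,100/\alpha^2)$. Suppose an $r$-round protocol of cost $m$ finds an $\alpha$-median with probability at least $2/3$ on every population of $n$ clients. Then*
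$$m\log^6(2m)=\Omega(\Lambda_r/\alpha).$$
*The same bound holds for finding an $\alpha$-trie.*

*Proof.* Let $k_t$ be the number of active clients who submit in round $t$. Then $\sum_tk_t\le k$, and at most $s=\min(r,k)$ rounds have $k_t\ge1$. All products below range over these rounds. For each one, draw a fresh $\xi_t$, and let $Q_t$ be the distribution from Lemma 3. Write $\sigma_t$ for its symbols and $p_{t,u}$ for their conditional law.

*The informed run.* It hits with probability at least $0.61$. Given $u$ and its output $y$, bit $j+1$ of $z$ is uniform. Hence the event
$$\mathcal E=\{\text{the longest common prefix of }y\text{ and }z\text{ has length }j\}$$
has probability at least $0.305$.

Sum the logarithms in Lemma 3 over the rounds in which its hypothesis holds. The sum has expectation at most $6s$, so it is at most $600s$ with probability at least $0.99$. By concavity,
$$\prod_tBk_t\le(1+Bk/s)^s\le(2Bk/s)^s.$$
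Put $R=(2e^{600}Bk/s)^s$, or $R=1$ if $k=0$. By Lemma 2, with probability at least $1/4$ the *blind* run satisfies both $\mathcal E$ and
$$\prod_t\frac{p_{t,u}(\sigma_t)}{Q_t(\sigma_t)}\le R.\tag{1}$$

*A change of measure.* Define a fourth run, which follows the rules of the blind run but draws each $\sigma_t$ from $Q_t$. This run and $z$ are jointly independent of $j$, so here $\mathcal E$ has probability at most $1/\ell$.

Compare the laws of $(j,z,\text{history})$ in these two runs, including the $\xi_t$ in the history. Only the conditional laws of the symbols differ. The density of the blind run with respect to the fourth run is therefore the left side of (1). It follows that
$$1/4\le R/\ell.$$

Since $\ell\ge5$, this excludes $k=0$. Taking $s$-th roots gives $sL^{1/s}=O(Bk)$. Finally, $\Lambda_r\le sL^{1/s}$, $k\le400\alpha m$ and $B=O(\log^6(2m))$. ∎

### 3.3 Accuracy Bounds

In a single round, the costs of locating the right bit and of estimating its bias multiply.

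**Theorem 2.** *Let $\tau\ge2$ and $n\ge\max(m,100/\alpha^2)$. A protocol of cost $m$ that finds an $\alpha$-median with probability at least $2/3$ on every population of $n$ clients has $m=\Omega(1/\alpha^2)$. If it uses one round, then $m\log(2m)=\Omega(L/\alpha^2)$.*

*Proof.* Now let $U_w$ refer to $L$-bit strings, and make every client active. Choose a uniform depth in $\{0,\dots,L-1\}$, a uniform node $u$ of that depth, and a uniform sign. Draw the values independently from
$$P_\pm=(\tfrac12\pm2\alpha)U_{u0}+(\tfrac12\mp2\alpha)U_{u1}.$$
Except with probability $1/400$, the favoured child has mass above $\frac12+\alpha$, and every $\alpha$-median extends it. Stop the protocol if it would exceed $N$ messages. Given $u$, its output still identifies the sign with probability at least $0.65$.

The stopped protocol reads at most $N$ independent values, and $\mathrm{KL}(P_\pm\|U_u)\le16\alpha^2$. Pinsker's inequality gives $N=\Omega(1/\alpha^2)$.

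Suppose there is one round. Then each $A_c$ is the whole domain, $|\mathrm{Heavy}(u)|\le N^5$, and $P_\pm\le\frac32U_u$. As in events 1 and 3 of Lemma 2, decoding from $\mathrm{Heavy}(u)$ fails with probability at most $2N^{-2}$. Thus $u$, the plan, the hash and the symbols identify the sign with probability at least $0.6$. Writing $p^\pm$ for the two conditional laws of the symbols, we obtain $\mathbb E\,\mathrm{TV}(p^+,p^-)\ge0.2$.

Write $p_{c,u0}=(1+\Delta_c)p_{c,u}$ and $p_{c,u1}=(1-\Delta_c)p_{c,u}$, where $|\Delta_c|\le1$. The factors of $p^\pm$ are $(1\pm4\alpha\Delta_c)p_{c,u}$. Put
$$d(u)=H(p_u)-\tfrac12H(p_{u0})-\tfrac12H(p_{u1}).$$
Using $\mathrm{KL}\le\chi^2$ and $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$, we get
$$\mathrm{KL}(p^\pm\|p_u)\le16\alpha^2\sum_c\mathbb E_{p_{c,u}}\Delta_c^2\le32\alpha^2d(u).$$
The plan and hash are independent of $u$, so averaging over the depth telescopes to $\mathbb E\,d(u)\le N\ln K/L$. Pinsker's and Jensen's inequalities now give $0.2\le8\alpha\sqrt{N\ln K/L}$. ∎

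## 4 TRIES AND QUANTILES VIA FEW HISTOGRAMS

In this section, "with high probability" means with probability at least $1-\beta$ for any fixed constant $\beta>0$. Hidden constants may depend on $\beta$. We assume that $n$ is at least the stated cost.

### 4.1 Popular Prefixes

Given a trie $T$, the *gap* of a node is its length minus the length of its longest prefix in $T$. For $i\ge1$, let $g_{T,i}(x)$ be the prefix of $x$ with gap $i$, or a null message if there is none. A node $w$ of gap $i$ is then the message of exactly a $P(w)$ fraction of the clients.

Fix $\kappa\ge2\tau$. The one-round procedure $\mathrm{Refine}(T,\phi,d_0,d)$ requests $(\kappa/\phi,g_{T,i})$ for each positive multiple $i$ of $d$ below $d_0$. It adds to $T$ every node with count at least $\kappa/2$, together with its prefixes. Its cost is at most $(d_0/d)\kappa/\phi$.

**Lemma 4.** *Except with probability $9(d_0/d)e^{-\kappa/8}/\phi$, every added node has mass at least $\phi/8$, and every node of mass at least $\phi$ whose gap was below $d_0$ now has gap below $d$.*

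**Theorem 3.** *For every $r\ge1$, an $\alpha$-trie can be found with high probability in at most $r$ rounds at cost $O\big(\Lambda_r(\tau+\log(\Lambda_r/\alpha))/\alpha\big)$, provided $n$ is at least this cost.*

*Proof.* Let $s$ attain $\Lambda_r$, and put $b=\lfloor L^{1/s}\rfloor+1$, so that $b^s>L$. Start with the root, and in round $t=1,\dots,s$ run $\mathrm{Refine}(T,\alpha,b^{s-t+1},b^{s-t})$. Apply Lemma 4 with $\kappa=O(\tau+\log(sb/\alpha))$. At the end, every node of mass at least $\alpha$ has gap zero. ∎

**Numeric Example.** For 64-bit values, extending the trie one bit at a time takes 64 histograms in 64 rounds. The schedule above takes at most 12 histograms in three rounds with $b=5$, or seven histograms in seven rounds with $b=2$.

### 4.2 Removing the Threshold Bias

A rank is a sum of up to $L$ node masses, and thresholding biases each of them downwards. We remove most of this bias by occasionally taking a much larger sample. This is the randomized telescoping method of McLeish (2011) and Rhee and Glynn (2015).

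Given an encoder $g$ and sizes $t,M\ge1$, let $S\ge0$ be the least integer with $2^St\ge M$. The server draws an integer $\eta\ge0$ with $\Pr[\eta\ge s]=2^{-s}$. It requests $(2^st,g)$ in parallel for $0\le s\le\min(\eta,S)$. For a given message, let $f_s$ be its reported count divided by $2^st$, or zero if it is suppressed. Its *debiased estimate* is
$$\hat\mu=f_0+\sum_{s=1}^{\min(\eta,S)}2^s(f_s-f_{s-1}).$$

**Lemma 5.** *The request sizes have expected sum $(S+1)t$. For a message of population frequency $\mu$,*
$$|\mathbb E\hat\mu-\mu|\le\tau/M\qquad\text{and}\qquad\operatorname{Var}\hat\mu\le25(S+1)^2\tau\mu/t.$$

The variance is proportional to $\mu$. Hence summing over many disjoint nodes costs no more than estimating one node of the same total mass.

### 4.3 Quantiles

The *cell* $c_T(x)$ is the shortest prefix of $x$ outside $T$, or $x$ itself if $x\in T$. The cells partition the domain into at most $2|T|$ intervals.

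For a node $w$ and $1\le i\le\mathrm{gap}(w)$, let $w_i$ be its prefix of gap $i$. Let $\mu_i(w)$ be the mass of the left sibling of $w_i$, or zero if $w_i$ is a left child. For $w\notin T$,
$$F(w)-F(w_1)=\sum_{i=2}^{\mathrm{gap}(w)}\mu_i(w).\tag{2}$$
Estimating the terms of (2) by Lemma 5 gives the last round of our protocols.

**Lemma 6.** *Suppose all nodes of $T$ have mass at least $\alpha/8$, and all nodes of mass at least $\alpha$ have gap below $b\le L+1$. Suppose $t_2,\dots,t_b\ge1$ satisfy*
$$\sum_{i=2}^{\mathrm{gap}(w)}\mu_i(w)/t_i\le\alpha^2\quad\text{for every }w\text{ of gap at most }b.\tag{3}$$
*Then one round of cost $\tau\big(b/\alpha+\sum_it_i\big)\,\mathrm{polylog}(L/\alpha)$ estimates $F(x)-F(c_T(x))$ within $2\alpha$, simultaneously for all $x$, with high probability.*

**Theorem 4.** *Provided $n$ is at least the stated cost, an $\alpha$-CDF can be found with high probability*

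1. *in one round, at cost $\tau(L/\alpha^2)\,\mathrm{polylog}(L/\alpha)$;*
2. *in at most $r$ rounds, for any $r\ge2$, at cost $\tau(\Lambda_r/\alpha+1/\alpha^2)\,\mathrm{polylog}(\Lambda_r/\alpha)$.*

*Proof.* It suffices to obtain error $3\alpha$ and rescale.

For one round, let $T$ consist of the root, and take $b=L+1$ and $t_i=\alpha^{-2}$. The siblings in (2) are disjoint, so (3) holds. A parallel request of size $O(\tau/\alpha^2)$ for the first bit estimates $F$ at the two cells within $\alpha$. Lemma 6 gives part 1.

For part 2, we distinguish two ranges of $r$.

**Case 1:** $2\le r\le3+\sqrt{\ln L}$. Put $b=\lfloor L^{1/r}\rfloor+1$ and $\kappa=O(\tau+\log(L/\alpha))$. In each round $t\le r-2$, run $\mathrm{Refine}(T,\alpha,b^{r-t+1},b^{r-t})$. Every node of mass at least $\alpha$ then has gap below $b^2$.

In round $r-1$, we locate heavier nodes more precisely. For each $\phi\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $\phi\le1$, run $\mathrm{Refine}(T,\phi,b^2,\lceil b\alpha/\phi\rceil)$ in parallel, and take the union of the resulting tries. Each call costs at most $b\kappa/\alpha$. With high probability, every node of mass at least $\phi$ now has gap below $b\alpha/\phi$. Consequently,
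$$\mathrm{gap}(w)\,P(w)\le2b\alpha\quad\text{whenever }\mathrm{gap}(w)\le b.\tag{4}$$
Indeed, (4) is immediate if $P(w)<\alpha$, and otherwise we choose $\phi\in(P(w)/2,P(w)]$.

For $w$ of gap at most $b$, the siblings at gaps greater than $i$ are disjoint descendants of $w_i$. By (4),
$$\sum_{i\ge2}i\,\mu_i(w)\le2\sum_{i\ge1}\sum_{i'>i}\mu_{i'}(w)\le2\sum_{i\ge1}P(w_i)\le4b\alpha(1+\ln b).$$
Thus (3) holds with $t_i=4b(1+\ln b)/(i\alpha)$, and $\sum_it_i=O(b\log^2b/\alpha)$. We apply Lemma 6 in round $r$.

In the same round, we estimate $F$ at the cells. There are at most $16(L+1)/\alpha$ cells, so they have order-preserving labels of $L'=O(\log(L/\alpha))$ bits. Run the protocol of part 1 on the clients' labels. (If an earlier failure has left too many cells, use a constant label.) Adding the two estimates gives error $3\alpha$, at total cost
$$\tau(rb/\alpha+1/\alpha^2)\,\mathrm{polylog}(L/\alpha).$$
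Since $\Lambda_r\ge L^{1/r}$, in this case $\ln L=O(1+\ln^2\Lambda_r)$ and $r=O(1+\ln\Lambda_r)$. The cost therefore has the claimed form.

**Case 2:** $r>3+\sqrt{\ln L}$. We may take $r$ finite. Here $r(r-2)\ge\ln L$, which implies $\Lambda_{r-2}\le e^2\Lambda_r$. Build an $\alpha$-trie $T$ in $r-2$ rounds by Theorem 3. Then $0\le F(x)-F(c_T(x))<\alpha$ for all $x$.

Use the remaining two rounds to run Case 1 on the cell labels. Since $\Lambda_r\ge\ln L$, these have $L'=O(\Lambda_r+\log(1/\alpha))$ bits. The extra cost $\tau(\sqrt{L'}/\alpha+1/\alpha^2)\,\mathrm{polylog}(L'/\alpha)$ is within the claimed bound. ∎

**Remark.** A second round has two effects. It replaces $L$ by $\sqrt L$, and it separates the dependence on $L$ from the sampling cost $1/\alpha^2$. When $\Lambda_r\le1/\alpha$ and $r\ge2$, the cost matches that of non-private sampling, up to $\tau$ and logarithmic factors.

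## 5 RELATED WORK

**Sampling and thresholding.** Li et al. (2012) obtained differential privacy from sampling followed by $k$-anonymization. Zhu et al. (2020) used sampling and thresholding to discover tries, and Bharadwaj and Cormode (2021) extended the approach to counts and quantiles. The last of these is the closest earlier work, and supplies both our model and its privacy guarantee. Chadha et al. (2023) study experimentally how the number of rounds affects trie protocols. Asi et al. (2026) prove lower bounds for private selection through federated aggregation interfaces. We know of no earlier lower bound for quantiles that follows from thresholding alone.

**Quantiles.** With a trusted curator and constant accuracy, the sample complexity grows nearly linearly in $\log^*L$ (Bun et al., 2015; Cohen et al., 2023). Aamand et al. (2025) show that sequentially interactive local privacy needs $\Theta(L/(\epsilon^2\alpha^2))$ clients for $\epsilon<1$. They also give an $L$-round shuffle protocol using about $(\epsilon^{-2}+\alpha^{-2})L$ clients. With a thresholding aggregator, Theorem 4 makes the required population sublinear in $L$ after only two rounds.

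**Searching over prefix lengths.** The search in Section 4.1 follows van Emde Boas (1975) and Willard (1983). Bun et al. (2015) recurse on prefix lengths in the central model, and Lebeda et al. (2026) detect heavy nodes of deep trees in that model. The additional ingredients in Theorem 4 are the mass-dependent refinement (4) and the application of randomized telescoping to suppressed counts.

**Communication lower bounds.** Bounds of the form $L^{1/r}$ are familiar from round elimination for the greater-than and predecessor problems (Miltersen et al., 1998; Sen and Venkatesh, 2008). A shared prefix of hidden length, and the telescoping of entropy along it, come from that tradition. Those arguments require short messages, which Lemmas 1 and 2 provide in our setting. Lemma 3 takes the place of round elimination, and retains the factor $r$ in $rL^{1/r}$.

## 6 CONCLUDING REMARKS

We have determined the cost of quantiles from sampled and thresholded histograms for every number of rounds, up to the threshold and logarithmic factors. The bounds are asymptotic, and we have not optimized their constants. The exact dependence on $\tau$ remains open, since the lower bounds use only the suppression of unique messages.

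The lower bounds concern the total number of submissions to an aggregator that reveals frequent messages and their counts. They do not cover aggregators that reveal more, such as auxiliary data attached to a frequent message. They also leave open how small the population can be when it is smaller than the cost, so that clients are sampled many times.

## A Deferred technical material

### Proof of Lemma 3

We choose checkpoints along $z$ without reference to $u$. One of them will predict $p_u$ well, and $Q_{z,\xi}$ will be a mixture over all of them.

Write $h^2(p,q)=\sum_\sigma(\sqrt{p(\sigma)}-\sqrt{q(\sigma)})^2$. We use $h^2(p,q)\le\mathrm{KL}(p\|q)$, $h^2(p,q)\le\|p-q\|_1\le2$, and
$$\mathrm{KL}(p\|q)\le\Big(2+\ln\max_\sigma\frac{p(\sigma)}{q(\sigma)}\Big)h^2(p,q)\tag{5}$$
(Birgé and Massart, 1998). Inequality (5) follows by summing the pointwise bound $x\ln x-x+1\le(2+\ln^+x)(\sqrt x-1)^2$.

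**A potential.** Each client's symbols take at most $J$ joint values. The vector $y_c(w)=Y_c(w)p_{c,w}$ is the average of $y_c(w0)$ and $y_c(w1)$. Define
$$\Gamma_c(w)=\frac{J^{-2}}4+Y_c(w)\Big(1+\frac{H(p_{c,w})}{\ln J}\Big),\qquad G(w)=\sum_c\ln\Gamma_c(w).$$
The function $y\mapsto\|y\|_1H(y/\|y\|_1)$ is concave, so $\ln\Gamma_c$ is concave in $y_c$. Therefore
$$a(w)=G(w)-\tfrac12G(w0)-\tfrac12G(w1)\ge0.$$
Also $J^{-2}/4\le\Gamma_c\le9/4$, so the range of $G$ has length at most $3k'\ln J$.

**Checkpoints.** Put $\lambda=144\ln^2J$ and
$$W(i)=\lambda\sum_{i\le i'<\ell}a(z_{\le i'}).$$
Give $z_{\le i}$ the label $\lfloor W(i)+\xi\rfloor$. The checkpoint of a label is the longest prefix of $z$ with that label.

Now fix $u$ as in the lemma, and let $j=|u|$ and $z\sim U_u$. Let $I$ be the label of $u$, and let $w$ be its checkpoint. For $i\ge j$, the process $G(z_{\le i})+(W(j)-W(i))/\lambda$ is a martingale. Hence
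$$\mathbb EI=\mathbb EW(j)\le3\lambda k'\ln J=Bk'.\tag{6}$$

The fractional part $\xi'$ of $W(j)+\xi$ is uniform and independent of $z$. Moreover, $|w|$ is the first $i\ge j$ such that $i=\ell$ or $W(j)-W(i+1)>\xi'$. The difference $W(j)-W(i+1)$ is determined by $z_{\le i}$. Thus, given $\xi'$, the length $|w|$ is a stopping time. Optional stopping gives
$$\mathbb E\,y_c(w)=y_c(u),\qquad G(u)-\mathbb E\,G(w)\le1/\lambda.\tag{7}$$

**The checkpoint predicts $p_u$.** Let $\omega(x)=x-1-\ln x\ge0$. The first identity in (7) implies
$$\Gamma_c(u)-\mathbb E\,\Gamma_c(w)=\mathbb E\big[Y_c(w)\,\mathrm{KL}(p_{c,w}\|p_{c,u})\big]/\ln J,$$
where the product is zero if $Y_c(w)=0$. Consequently,
$$\ln\Gamma_c(u)-\mathbb E\ln\Gamma_c(w)=\mathbb E\left[\omega\Big(\frac{\Gamma_c(w)}{\Gamma_c(u)}\Big)+\frac{Y_c(w)\,\mathrm{KL}(p_{c,w}\|p_{c,u})}{\Gamma_c(u)\ln J}\right].$$

We claim that the expression in brackets is at least $h^2(p_{c,u},p_{c,w})/(18\ln J)$. Since $Y_c(u)\ge J^{-2}$, we have $Y_c(u)\le\Gamma_c(u)\le\frac94Y_c(u)$. If $Y_c(w)\ge Y_c(u)/8$, the second term gives the claim. Otherwise $\Gamma_c(w)\le\Gamma_c(u)/2$, and the first term is at least $\omega(1/2)>1/9$, which also suffices. Summing over $c$ and using (7),
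$$\sum_c\mathbb E\,h^2(p_{c,u},p_{c,w})\le\frac{18\ln J}{\lambda}=\frac1{8\ln J}.$$

Let $q_{c,w}$ be $p_{c,w}$ mixed with the uniform distribution, with weight $J^{-2}$ on the latter. Let $q_w=\prod_cq_{c,w}$. All probabilities of $q_{c,w}$ are at least $J^{-3}$, and
$$h^2(p_{c,u},q_{c,w})\le2h^2(p_{c,u},p_{c,w})+4J^{-2}.$$
By (5) and $2+3\ln J\le4\ln J$,
$$\mathbb E\,\mathrm{KL}(p_u\|q_w)\le1+16k'J^{-2}\ln J\le2.$$
For any $p$ and $q$, we have $\mathbb E_p\ln^+(q/p)\le\mathbb E_p[q/p]\le1$. Since $\sigma$ is independent of $w$,
$$\mathbb E\ln^+\frac{p_u(\sigma)}{q_w(\sigma)}\le3.\tag{8}$$

**The mixture.** Put $Z=Bk'$ and $\pi_i=Z/((Z+i)(Z+i+1))$ for $i\ge0$. These weights sum to one. Let $Q_{z,\xi}$ give weight $\pi_i$ to the distribution $q$ at the checkpoint of label $i$, using the uniform distribution for labels that do not occur. This definition does not involve $u$, and $Q_{z,\xi}\ge\pi_Iq_w$. Finally,
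$$0\le\ln\frac1{Z\pi_I}\le\frac{2I+1}Z,$$
and the right side has expectation at most $3$ by (6). Adding (8) proves the lemma. ∎

### Proof of Lemma 4

Fix a requested gap $i$. The nodes of gap $i$ are disjoint. The sampled count of such a node $w$ is binomial with mean $\nu_w=\kappa P(w)/\phi$, and it is visible whenever it reaches $\kappa/2\ge\tau$.

At most $1/\phi$ of these nodes have mass at least $\phi$. By a Chernoff bound, each is missed with probability at most $e^{-\kappa/8}$. A node of mass below $\phi/8$ is accepted with probability at most
$$(2e\nu_w/\kappa)^{\kappa/2}\le(8\nu_w/\kappa)(e/4)^{\kappa/2}\le(8P(w)/\phi)e^{-\kappa/8}.$$
Summing over nodes and requests gives the stated failure probability.

Outside these events, all accepted nodes and their prefixes have mass at least $\phi/8$. Suppose $w$ has mass at least $\phi$ and gap $\gamma\in[d,d_0)$. Its prefix of gap $d\lfloor\gamma/d\rfloor$ is accepted, so its new gap is below $d$. ∎

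### Proof of Lemma 5

Request $s$ has size $2^st$ and is made with probability $2^{-s}$, which gives the expected sum. For the analysis, draw all of $f_0,\dots,f_S$ independently of $\eta$. Telescoping gives $\mathbb E\hat\mu=\mathbb Ef_S$. Thresholding lowers a count by less than $\tau$, so $\mathbb Ef_S\in[\mu-\tau/M,\mu]$.

Let $C$ be the count in request $s$ before thresholding. Then $\operatorname{Var}C\le\mathbb EC$ and $\mathbb E[C^2\mathbf 1_{C<\tau}]\le\tau\,\mathbb EC$. Hence, in $L^2$ norm,
$$\|f_s-\mu\|_2\le2\sqrt{\tau\mu/(2^st)}.$$
Minkowski's inequality now gives
$$\|\hat\mu-\mu\|_2\le\|f_0-\mu\|_2+\sum_{s=1}^S2^{s/2}\|f_s-f_{s-1}\|_2\le5(S+1)\sqrt{\tau\mu/t}.$$
Squaring bounds the variance. ∎

### Proof of Lemma 6

Run $\mathrm{Refine}(T,\alpha,b,1)$ with $\kappa=O(\tau+\log(L/\alpha))$. With high probability it returns an $\alpha$-trie $T'$. All gaps below refer to $T$.

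Set $M=2b\tau/\alpha$, $S_0=\lceil\log_2(2b/\alpha)\rceil$ and $V=400(S_0+1)^2\tau$. In the same round, for each $i=2,\dots,b$, compute debiased estimates for $g_{T,i}$ with sizes $Vt_i$ and $M$. Each has $S\le S_0$, and they are independent for different $i$.

Fix a node $w$ of gap at most $b$. For $i\ge2$, the sibling of $w_i$ also has gap $i$, so we have an estimate of each term in (2). By Lemma 5 and (3), their sum has bias at most $\alpha/2$ and variance at most $\alpha^2/16$. By Chebyshev's inequality, its error is at most $\alpha$ with probability at least $3/4$.

Take the median over $O(\log(L/\alpha))$ independent parallel copies. At most $16L/\alpha$ nodes have a parent of mass at least $\alpha/8$. With high probability, the median has error at most $\alpha$ for all such nodes of gap at most $b$.

Given $x\in T$, return zero. Otherwise, return the estimate for $w=c_{T'}(x)$. The parent of $w$ lies in $T'$, so it has mass at least $\alpha/8$ and gap below $b$. Also $w_1=c_T(x)$. Either $w=x$ or $P(w)<\alpha$, so $0\le F(x)-F(w)<\alpha$. The total error is at most $2\alpha$.

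The request sizes have expected sum $\tau(b/\alpha+\sum_it_i)\,\mathrm{polylog}(L/\alpha)$, and every possible individual size is within this bound. The sizes depend only on the server's coins. The server gives up before making any request if their sum exceeds a sufficiently large constant times its expectation. By Markov's inequality, this adds an arbitrarily small constant to the failure probability. ∎
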